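# Strong Optimality of the Normalized ML Models at All Lengths and an Iterated Logarithm Law for Sequential Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rissanen proved that no code can undercut the normalized maximum likelihood (*NML*) code by a fixed fraction of its regret, in the mean over the data with a given maximum likelihood estimate $\theta$, unless $\theta$ lies in a set of vanishing volume. That set moves with the data length $n$ and may return to every $\theta$ infinitely often. We show that for sequential codes and regular model classes, exponential or not, a single null set serves for all lengths. Outside it the gain over the *NML* code falls short of $\ln\ln n$ by an amount that grows to infinity.

This bound cannot be improved. However slowly $a_n\to\infty$, some sequential code gains $\ln\ln n-a_n$ infinitely often at almost every $\theta$, and in exponential families at every $\theta$. For lattice families we also find the largest possible Hausdorff dimension of the set where Rissanen's bound fails infinitely often.

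**Index Terms** - exceptional sets, iterated logarithm, maximal inequality, *MDL*-principle, regret, sequential codes, stochastic complexity

## 1 Introduction

This paper asks how much a code can gain on the *NML* code when a parameter value is held fixed and the data keep growing. Let $f(x^n;\theta)$ be a class of densities with $k$ parameters, $\hat\theta_n=\hat\theta(x^n)$ the maximum likelihood estimate, and $\Omega$ a compact parameter set. The *NML* density of Shtarkov, [14], is

$$\hat f(x^n)=\frac{f(x^n;\hat\theta_n)}{C_n},\qquad C_n=\int_{\hat\theta_n\in\Omega}f(x^n;\hat\theta_n)\,dx^n. \tag{1}$$

Rissanen, [13], tested it against the 'benevolent' distributions $g_{n,\theta}$, which are the distributions of the data given $\hat\theta_n=\theta$. Write $E_{n,\theta}$ for the mean under $g_{n,\theta}$. The mean regret of a code $q$ is

$$E_{n,\theta}\ln\frac{f(X^n;\hat\theta_n)}{q(X^n)}=\ln C_n-G_n(q,\theta),\qquad G_n(q,\theta)=E_{n,\theta}\ln\frac{q(X^n)}{\hat f(X^n)}, \tag{2}$$

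and we call $G_n$ the *gain*. His main result, Theorem 3 of [13], states that

$$G_n(q,\theta)<\epsilon\ln C_n \tag{3}$$

outside a set $B_n$ whose volume tends to zero. This leaves open what happens at any one $\theta$.

We prove that for regular classes and every sequential code

$$\ln\ln n-G_n(q,\theta)\to\infty\qquad\text{for almost every }\theta, \tag{4}$$

and that the divergence can be arbitrarily slow along a subsequence. Thus the margin in (3), which is of order $\ln n$, is replaced by the best possible one, and the sets $B_n$ by one null set. We also show that (4) fails if either sequentiality or regularity is simply omitted.

The closest earlier results treat one length at a time. Weinberger, Merhav and Feder, [18], bound the code length of most sequences in most types. The argument of Merhav and Feder, [11], used in [13], and Barron's inequality, [3], [5], both bound by $O(e^{-t})$ the volume on which the gain exceeds $t$. Summation over $n$ then gives a bound valid almost everywhere, but it is larger than $\ln n$. For $k\le2$ it does not even make the regret positive. The recent lower bounds in [16] concern the worst case.

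Bounds for almost every $\theta$ are known when the data come from $f(\cdot\,;\theta)$ itself, both in the mean, [12], [4], and along the path, [6], [5], [9]. There a single process generates the data of all lengths. The distributions $g_{n,\theta}$ are not the marginals of any process, and those arguments do not apply to them. The iterated logarithm in [9] comes from the fluctuations of $f(X^n;\hat\theta_n)/f(X^n;\theta)$, which are absent here. Ours counts the scales between $1/n$ and $1/\sqrt n$.

## 2 Two Inequalities

The data take values in a Euclidean space or a countable set, and in the latter case integrals over the data are sums. The set $\Omega\subset R^k$ is compact with nonempty interior, and $|A|$ denotes volume. We use formula (1) for all strings, so that $\hat f$ is a probability density on those with $\hat\theta_n\in\Omega$. Under this density let $\bar w_n$ be the distribution of $\hat\theta_n$, and let $g_{n,\theta}$ be the conditional distribution on

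$$X_{n,\theta}=\{x^n:\hat\theta_n=\theta\}.$$

The hypotheses in [13] are that $C_n\to\infty$ and that $\bar w_n$ has a density whose infimum and supremum have a ratio above a constant $K>0$. Then

$$K|A|/|\Omega|\le \bar w_n(A)\le |A|/(K|\Omega|),\qquad A\subset\Omega. \tag{5}$$

We first settle the case where a new code may be chosen for each length. Inequality (6) is the known bound mentioned above.

**Theorem 1** *Assume (5). For every code $q$ and every $t$,*

$$|\{\theta:G_n(q,\theta)\ge t\}|\le|\Omega|e^{-t}/K. \tag{6}$$

*Let $t_n\ge0$. If $\sum e^{-t_n}<\infty$, then for any codes $q_n$ and almost every $\theta$ we have $G_n(q_n,\theta)<t_n$ for all large $n$. If the sum diverges, there are codes with $G_n(q_n,\theta)\ge t_n$ infinitely often for every $\theta$.*

**Proof:** Jensen's inequality gives $\int e^{G_n}d\bar w_n\le\int q\le1$. Markov's inequality yields (6), and the Borel-Cantelli lemma settles the convergent case.

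In the divergent case cut $\Omega$ into consecutive slices $A_n$ of positive volume at most $K|\Omega|e^{-t_n}$, starting again whenever $\Omega$ is exhausted. Every point lies in infinitely many slices. Let $q_n$ be $\hat f$ conditioned on $\hat\theta_n\in A_n$. Its gain on $A_n$ is $-\ln\bar w_n(A_n)\ge t_n$. ∎

Take $t_n=\ln n$. In the usual case $\ln C_n\sim\frac k2\ln n$, we see that for $\epsilon<2/k$ every $\theta$ can violate (3) infinitely often. The codes for different lengths must therefore be tied together. We call $q$ *sequential* if

$$\int q(x^{n+1})\,dx_{n+1}=q(x^n)\qquad\text{for all }n.$$

These are the codes given by a prediction rule. Any code for a single length is part of a sequential code.

The second inequality holds for any model class. Let $\mathcal N$ be a set of lengths and $T_n$ a set of strings of length $n$, possibly all of them. We call positive functions $U_m$ an *envelope* if

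$$\sum_{n\in\mathcal N,\ n\ge m}\ \int_{A_n}g_{n,\theta}(X^n\in T_n,\ X^m\in E)\,d\theta\le\int_EU_m(x^m)\,dx^m \tag{7}$$

for every $m\in\mathcal N$, every $E\subset T_m$, and all disjoint sets $A_n\subset\Omega$. For a single length, (5) gives the envelope $|\Omega|\hat f/K$, so that the next theorem contains Rissanen's.

**Theorem 2** *For every envelope, every sequential code $q$, and all $\lambda>0$ and $t\ge1$,*

$$\int_\Omega\ \sup_{n\in\mathcal N}g_{n,\theta}\big(X^n\in T_n,\ q(X^n)>\lambda U_n(X^n)\big)\,d\theta\le\frac1\lambda, \tag{8}$$

$$\Big|\Big\{\theta:\sup_{n\in\mathcal N}E_{n,\theta}\Big[1_{T_n}\ln^+\frac{q}{U_n}\Big]>t\Big\}\Big|\le e^{1-t}. \tag{9}$$

**Proof:** By monotone convergence it suffices to prove (8) for finite $\mathcal N$. Let $\Phi(\lambda,\theta)$ be its integrand, and let $A_n$ be the set of $\theta$ for which $n$ is the first length attaining the supremum.

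As in Ville's inequality, [17], we stop at the first crossing. Let $E_m$ consist of the strings $x^m\in T_m$ with $q>\lambda U_m$ that have no shorter prefix of the same kind with length in $\mathcal N$. The events $\{X^m\in E_m\}$ are disjoint. Hence by (7)

$$\int\Phi\,d\theta\le\sum_m\sum_{n\ge m}\int_{A_n}g_{n,\theta}(X^n\in T_n,X^m\in E_m)\,d\theta\le\sum_m\int_{E_m}U_m\le\frac1\lambda\sum_m\int_{E_m}q\le\frac1\lambda .$$

The supremum in (9) is at most $t-1+\int_{t-1}^\infty\Phi(e^s,\theta)\,ds$. By (8) the last term has integral at most $e^{1-t}$ over $\Omega$, so it exceeds $1$ on a set of at most that volume. ∎

## 3 Strong Lower Bound for All Lengths

Let $f(x^n;\theta)=\prod_if(x_i;\theta)$ with $f>0$, and write $P_\theta$ and $E_\theta$ for its probability and mean. The likelihood is maximized over a compact convex set $\Theta$ with $\Omega$ in its interior. Put $\ell_n(\theta)=\ln f(x^n;\theta)$ and $S_n(\theta)=\nabla\ell_n(\theta)$. We call the class *regular* if three conditions hold.

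**(C1)** The function $\ln f(x;\theta)$ has three continuous derivatives in $\theta$ near $\Theta$. On $\Theta$ their norms are at most $\Lambda(x)$, where $\sup_\Theta E_\theta e^{\alpha\Lambda(X)}<\infty$ for some $\alpha>0$.

**(C2)** The Kullback-Leibler distance satisfies $D(\theta\|\theta')\ge\beta|\theta-\theta'|^2$ on $\Theta$ for some $\beta>0$.

**(C3)** One of the following holds.

- *Continuous case.* For some $r$, the score $S_r(\theta)$ has under $P_\theta$ a density that is bounded uniformly in $\theta\in\Theta$.
- *Lattice case.* The class is an exponential family parametrized by the mean of a sufficient statistic $u(x)\in Z^k$, which takes the value $0$ and each coordinate unit vector with positive probability.

In the lattice case put $\Sigma_n=\sum_{i\le n}u(x_i)$. The estimates are now discrete, so we take $X_{n,\theta}=\{x^n:\Sigma_n=\lfloor n\theta\rfloor\}$, rounding each coordinate. Then $g_{n,\theta}$ is the conditional distribution on this set, which is the same under all the models.

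The multinomial, Poisson and normal families are regular on compact convex sets of interior parameters. So are the logistic and Cauchy location families, with $r=1$ and $r=3$, although they are not exponential.

From now on $c$ and $C$ denote positive constants, not always the same, that depend only on the class and $\Omega$. Similarly $\delta_n$ denotes a quantity, independent of the code, that is $O(n^{-p})$ for every $p$.

**Theorem 3** *Let the class be regular and $q$ sequential. For all $t$, and all $N$ larger than a constant,*

$$\big|\{\theta\in\Omega:\ G_n(q,\theta)>\ln\ln n+t\ \text{ for some }n\ge N\}\big|\le Ce^{-t}+\delta_N. \tag{10}$$

*Moreover, for almost every $\theta\in\Omega$,*

$$E_{n,\theta}\ln\frac{f(X^n;\hat\theta_n)}{q(X^n)}-\big(\ln C_n-\ln\ln n\big)\to\infty, \tag{11}$$

*and for every $\lambda>0$*

$$g_{n,\theta}\big(q(X^n)>\lambda\hat f(X^n)\ln n\big)\to0. \tag{12}$$

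Appendix A contains the proof. Its main step is that a constant multiple of $\hat f(x^m)\ln m$ is an envelope.

**Example:** In the Bernoulli class $g_{n,\theta}$ is uniform on the strings with $m=\lfloor n\theta\rfloor$ ones. For any sequential code and almost every $\theta$, the average code length of these strings exceeds

$$\ln\binom nm+\ln\frac n{\ln n}$$

by an amount tending to infinity. By (12), the fraction of them that have a code length below this value tends to zero.

**Discussion.** For regular classes $\ln C_n=\frac k2\ln n+O(1)$. Hence (10) gives, for the exceptional sets of (3),

$$\Big|\bigcup_{n\ge N}B_n\Big|=O(N^{-\epsilon k/2}\ln N).$$

The bound for all lengths from $N$ on is only a factor $\ln N$ larger than the bound (6) for the length $N$ alone. Statement (12) is the corresponding improvement of the 'most sequences' bound of [18] for memoryless models. Theorem 2 also covers dependent data, but we have not computed an envelope for them.

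## 4 Attainability and Exceptional Sets

One might expect the term $\ln\ln n$ to be removable, at least for most parameter values. In fact a single code can collect it at all of them. Exponential families below are understood not to be curved.

**Theorem 4** *Let the class be regular. For every large $N$ there is a sequential code $q_N$ such that*

$$\max_{N\le n<2N}G_n(q_N,\theta)\ge\ln\ln N-C \tag{13}$$

*for all $\theta\in\Omega$ outside a set of volume $\delta_N$. Further, for any $a_n\to\infty$ there is a sequential code $q$ such that, for almost every $\theta\in\Omega$,*

$$G_n(q,\theta)\ge\ln\ln n-a_n\quad\text{for infinitely many }n, \tag{14}$$

*while $G_n(q,\theta)\ge-C$ for all large $n$. For exponential families these statements hold at every $\theta\in\Omega$.*

We prove this in Appendix B. Together with (10) it gives, for exponential families,

$$\sup_{q\text{ sequential}}\ \inf_{\theta\in\Omega}\ \max_{N\le n<2N}G_n(q,\theta)=\ln\ln N+O(1).$$

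The code assigns a length $n(\theta)$ to each $\theta$ and bets that the path $(n,\hat\theta_n)$ will meet the graph of this function. We choose the graph so that a path which meets it once tends to meet it about $\ln N$ times. The expected number of meetings is bounded, so the bet is won with probability $O(1/\ln N)$ and pays accordingly. Yet under $g_{n(\theta),\theta}$ it is won surely.

This device is adapted from the hunter and rabbit game, [1], and its solution by a heavy-tailed walk in [2], where it produces Kakeya sets. Our walk is indexed by the parameter and takes lengths as its values. Related graphs occur in the potential theory of the heat equation, [7].

**Example:** The hypotheses of [13] alone give no bound at a fixed $\theta$, even for sequential codes. Let independent normal observations with mean $\theta$ arrive in blocks $j=0,1,\dots$, where block $j$ has $N_j$ observations, each of variance $N_j$. Take $\Omega=[0,1]$. Then $\bar w_n$ is uniform and $C_n\to\infty$. We show in Appendix B that, if $N_j$ grows fast enough, some sequential code has a mean regret (2) with lower limit $-\infty$ at every $\theta$.

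In the lattice case the gain is unambiguously defined at each point, and we can measure the null set on which it is of order $\ln n$.

**Theorem 5** *In the lattice case let $0<s<k$ and*

$$\mathcal E_s(q)=\{\theta\in\Omega:G_n(q,\theta)\ge s\ln n\text{ infinitely often}\}.$$

*For every sequential code this set has Hausdorff dimension at most $k-s$. Conversely, for every subset of $\Omega$ of zero $(k-s)$-dimensional Hausdorff measure there is a sequential code with $\limsup_n[G_n(q,\theta)-s\ln n]=\infty$ on that subset.*

See Appendix C for the proof. It follows that for $0<\epsilon<2$ the set where a sequential code violates (3) infinitely often has dimension at most $k(1-\epsilon/2)$, and that this value is attained.

### Appendix A.

Proof of Theorem 3. Throughout, $n$ is larger than a constant. Put

$$\Lambda_n=\sum_{i\le n}\Lambda(x_i),\qquad L=1+\sup_\Theta E_\theta\Lambda,\qquad d\mu_n=f(x^n;\hat\theta_n)\,dx^n.$$

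Fix $\rho>0$ such that $4\rho L\le\beta$ and $4\rho$ is less than the distance from $\Omega$ to the boundary of $\Theta$. Let $\Omega_1$ and $\Omega_2$ be the closed neighborhoods of $\Omega$ of radii $\rho$ and $2\rho$, and define the sequential code

$$M(x^n)=\frac1{|\Omega_2|}\int_{\Omega_2}f(x^n;\theta)\,d\theta .$$

Condition (C1) permits differentiation under the integral sign. So $S_1(\theta)$ has mean zero and covariance $I(\theta)=-E_\theta\nabla^2\ell_1(\theta)$. By (C1) and (C2) the eigenvalues of $I(\theta)$ lie in $[2\beta,L]$.

**Typical strings.** For $\theta\in\Omega_2$ let $F_n(\theta)$ be the event that each of

$$|\Lambda_n-E_\theta\Lambda_n|,\quad|S_n(\theta)|,\quad\|\nabla^2\ell_n(\theta)+nI(\theta)\|,\quad\sup_{\theta'\in\Theta}|\ell_n(\theta')-\ell_n(\theta)+nD(\theta\|\theta')| \tag{15}$$

is at most $n^{2/3}$. These are norms of sums of independent centered terms. Uniformly in $\theta$ we have $P_\theta(F_n(\theta)^c)\le\delta_n$, and this remains true if the threshold is halved. For the first three norms, apply Markov's inequality to the $p$th moments, which are $O(n^{p/2})$. For the last, do the same on a grid of mesh $1/n$ and use the Lipschitz constant $\Lambda_n+Ln$.

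On $F_n(\theta)$ we have $\Lambda_n\le Ln$, and therefore $-\nabla^2\ell_n\ge\beta n$ on the ball of radius $2\rho$ about $\theta$. We also have

$$\ell_n(\theta')\le\ell_n(\theta)-\beta n|\theta'-\theta|^2+n^{2/3}\qquad\text{on }\Theta.$$

Hence $\hat\theta_n$ lies inside that ball, $S_n(\hat\theta_n)=0$, and

$$|\hat\theta_n-\theta|\le|S_n(\theta)|/(\beta n)\le n^{-1/3}/\beta. \tag{16}$$

Let $T_n$ consist of the strings for which $\Lambda_n\le Ln$, the ball of radius $\rho$ about $\hat\theta_n$ lies in $\Theta$, and

$$\begin{aligned}\ell_n(\theta')&\le\ell_n(\hat\theta_n)-\tfrac12\beta n|\theta'-\hat\theta_n|^2&&\text{for }\theta'\in\Theta,\\ |S_n(\theta')|&\ge\beta n|\theta'-\hat\theta_n|&&\text{for }|\theta'-\hat\theta_n|\le\rho.\end{aligned} \tag{17}$$

Then $F_n(\theta)\subset T_n$. Indeed, the bound on the Hessian gives (17) within distance $\rho$ of $\hat\theta_n$, and the global bound on $\ell_n$ gives it beyond.

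Cover $\Omega_1$ by $O(n^k)$ balls of radius $1/n$ with centers $\theta_j\in\Omega_1$. If $\hat\theta_n$ is in the $j$th ball, then $f(x^n;\hat\theta_n)\le e^{\Lambda_n/n}f(x^n;\theta_j)$. Since $E_{\theta_j}e^{4\Lambda_n/n}\le C$ and $P_{\theta_j}(T_n^c)\le\delta_n$, Schwarz's inequality gives

$$\int_{T_n^c\cap\{\hat\theta_n\in\Omega_1\}}(1+\Lambda_n/n)\,d\mu_n\le\delta_n. \tag{18}$$

**Comparison with the mixture.** By (17), $M(x^n)\le Cn^{-k/2}f(x^n;\hat\theta_n)$ on $T_n$. If $\hat\theta_n\in\Omega_1$, Taylor's formula on the ball of radius $n^{-1/2}$ about $\hat\theta_n$ gives

$$M(x^n)\ge cn^{-k/2}e^{-\Lambda_n/n}f(x^n;\hat\theta_n).$$

This and (18) show that $C_n\le\mu_n(\hat\theta_n\in\Omega_1)\le Cn^{k/2}$. Since $\Omega$ has interior points, (16) gives $M(T_n\cap\{\hat\theta_n\in\Omega\})\ge c$, so that $C_n\ge cn^{k/2}$. Thus $\ln C_n=\frac k2\ln n+O(1)$, and

$$M\le C\hat f\ \text{ on }T_n,\qquad M\ge ce^{-\Lambda_n/n}\hat f\ \text{ if }\hat\theta_n\in\Omega_1. \tag{19}$$

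In an exponential family $\ell_n(\hat\theta_n)-\ell_n(\theta)=nD(\hat\theta_n\|\theta)\le Ln|\hat\theta_n-\theta|^2$, and the factor $e^{-\Lambda_n/n}$ can be omitted.

**Local limit bounds.** Let $p_j(z)$ be the density of $S_j(\theta)$ under $P_\theta$ in the continuous case. In the lattice case let it be $P_\theta(\Sigma_j-j\theta=z)$ for $z\in Z^k-j\theta$, and put $r=1$. Uniformly in $\theta\in\Omega_1$,

$$p_j(z)\le C(\sqrt j+|z|)^{-k}\ \text{ for }j\ge4r,\qquad p_n(z)\ge cn^{-k/2}\ \text{ for }|z|\le\sqrt k. \tag{20}$$

We recall the standard argument in order to check the uniformity. The characteristic function $\varphi$ of one term satisfies

$$|\varphi(v)|\le1-c\min(|v|^2,1).$$

In the lattice case this holds on $[-\pi,\pi]^k$, because the masses at $0$ and at the unit vectors are bounded below. In the continuous case it holds on $R^k$. To see this, note that $S_r$ has a bounded density and lies in a fixed ball with probability at least $1/2$. So for any $\omega$, with probability at least $1/4$, the distance from $v\cdot S_r-\omega$ to $2\pi Z$ is at least $c\min(|v|,1)$.

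Also $\int|\varphi|^{2r}\le C$ by Plancherel's theorem. Fourier inversion now gives $p_j\le Cj^{-k/2}$ for $j\ge2r$. With the bounded third moments and dominated convergence, it also gives the local central limit theorem uniformly in $\theta$, and hence the lower bound in (20).

Finally, if a sum of $j$ terms equals $z$, one of its halves has norm at least $|z|/2$. This has probability at most $Cj^{k/2}|z|^{-k}$, while the other half has density at most $Cj^{-k/2}$. So $p_j(z)\le C|z|^{-k}$, which completes (20).

**Lemma 1** *For any set $E$ of strings of length $n$,*

$$\int_\Omega g_{n,\theta}(E)\,d\theta\le C\int_{E\cap\{\hat\theta_n\in\Omega_1\}}\hat f\,dx^n. \tag{21}$$

*For $n\ge m+4r$, any $A\subset\Omega$, and any set $E$ of strings of length $m$,*

$$\int_Ag_{n,\theta}(X^n\in T_n,X^m\in E)\,d\theta\le C\int_A\int_Ef(x^m;\theta)\Big(\frac{\sqrt n}{\sqrt{n-m}+|S_m(\theta)|}\Big)^kdx^m\,d\theta. \tag{22}$$

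**Proof:** In the lattice case put $z=\lfloor n\theta\rfloor-n\theta$. On $X_{n,\theta}$,

$$g_{n,\theta}(x^n)=f(x^n;\theta)/p_n(z)\le Cn^{k/2}f(x^n;\hat\theta_n).$$

A given string belongs to $X_{n,\theta}$ only for $\theta$ in a cube of volume $n^{-k}$, which proves (21). The marginal density of $x^m$ is

$$f(x^m;\theta)\,p_{n-m}(z-\Sigma_m+m\theta)/p_n(z).$$

Since $S_m(\theta)=I(\theta)(\Sigma_m-m\theta)$, (22) follows from (20).

In the continuous case we count zeros of the score, as is done for the density of an estimator in [15]. Let $A\subset\Omega$ be compact and $\eta$ small. We claim that

$$c\eta^kn^{-k/2}|A|\le\int_AP_\theta\big(F_n(\theta),\ |S_n(\theta)|<\eta\big)\,d\theta\le C\Big(\frac\eta n\Big)^k\mu_n\Big(\operatorname{dist}(\hat\theta_n,A)\le\frac\eta{\beta n}\Big).$$

The right inequality follows from (16) by integrating over $\theta$ first. For the left one, note that if $F_n(\theta)$ fails, then for one half of the string a norm in (15) exceeds $n^{2/3}/2$. The score of the other half is independent of this event and has a bounded density. Hence $P_\theta(F_n(\theta)^c,|S_n(\theta)|<\eta)\le\delta_n\eta^k$, and (20) gives the claim.

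Letting $\eta\to0$ we get $\bar w_n(A)\ge c|A|$, and inner regularity extends this to Borel sets. In particular $g_{n,\theta}$ is determined for almost every $\theta$, and (21) holds. It also follows that the left side of (22) is at most

$$Cn^{-k/2}\mu_n(X^n\in T_n,\ X^m\in E,\ \hat\theta_n\in A). \tag{23}$$

Now let $A\subset\Omega_1$ be open. On $T_n$ we have $|S_n(\theta)|\le Ln|\theta-\hat\theta_n|$. So for $x^n\in T_n$ with $\hat\theta_n\in A$,

$$f(x^n;\hat\theta_n)\le\liminf_{\eta\to0}C\Big(\frac n\eta\Big)^k\int_Af(x^n;\theta)\,1\{|S_n(\theta)|<\eta\}\,d\theta .$$

Fix $x^m$ and integrate over its continuations of this kind. By Fatou's lemma and (20) the result is at most

$$Cn^k\int_Af(x^m;\theta)\big(\sqrt{n-m}+|S_m(\theta)|\big)^{-k}d\theta .$$

Outer regularity extends this bound to Borel sets $A\subset\Omega$. Integration over $E$ and (23) give (22). ∎

**The envelope.** The ratio in parentheses in (22) is at most $1+\sqrt m/(1+|S_m(\theta)|)$, which does not depend on $n$. For $x^m\in T_m$, (17) and the substitution $y=m(\theta-\hat\theta_m)$ give

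$$\int_\Omega f(x^m;\theta)\Big(1+\frac{\sqrt m}{1+|S_m(\theta)|}\Big)^kd\theta\le\frac{Cf(x^m;\hat\theta_m)}{m^{k/2}}\Big(1+\int_{R^k}\frac{e^{-\beta|y|^2/2m}}{(1+\beta|y|)^k}\,dy\Big)\le C\hat f(x^m)\ln m .$$

Here the region $|\theta-\hat\theta_m|>\rho$ makes an exponentially small contribution, which is absorbed in the term $1$.

Split the large lengths into the $4r$ residue classes modulo $4r$. In each class use (21) for the term $n=m$ of (7) and (22) for the others. Since the sets $A_n$ are disjoint, we find that

$$U_m=\kappa\hat f\ln m$$

is an envelope on each class, for some constant $\kappa$. Hence (8) and (9) hold for all large lengths together, with their right sides multiplied by $4r$.

**Proof of (10).** Put $Y_n=q/U_n$, so that

$$G_n(q,\theta)=\ln\ln n+\ln\kappa+E_{n,\theta}\ln Y_n. \tag{24}$$

Let $\Delta_n(\theta)=E_{n,\theta}[1_{T_n^c}(1+\ln^+Y_n)]$. By (21) and (18),

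$$\int_\Omega g_{n,\theta}(T_n^c)\,d\theta\le\delta_n,\qquad\int_\Omega E_{n,\theta}Y_n\,d\theta\le C.$$

Since $(1+\ln^+y)^2\le2+2y$, Schwarz's inequality gives $\int\Delta_n\,d\theta\le\delta_n$. Thus $\sum_{n\ge N}\Delta_n\le1$ outside a set of volume $\delta_N$. Together with (9) and (24) this proves (10) for $t\ge2+\ln\kappa$. For smaller $t$ it holds after enlarging $C$.

We have also shown that, for almost every $\theta$,

$$g_{n,\theta}(T_n^c)\to0,\qquad\sup_nE_{n,\theta}\ln^+Y_n<\infty. \tag{25}$$

**Proof of (12) and (11).** We argue as in the differentiation of singular measures. Regard $q$ and $M$ as measures on infinite sequences, and write $q=\psi M+q_s$, where $q_s$ is carried by a set $Z_0$ with $M(Z_0)=0$.

Given $\eta>0$, choose $b$ with $\int(\psi-b)^+dM\le\eta$. Choose also an event $Z_1$, depending on finitely many coordinates $x^m$, with $(M+q)(Z_0\triangle Z_1)\le\eta$. The measure $(\psi-b)^+M+1_{Z_1^c}q_s$ has mass at most $2\eta$. So there is a sequential code $q'$ such that

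$$q(x^n)\le bM(x^n)+2\eta q'(x^n)\qquad\text{for }n\ge m\text{ and almost all }x^n\text{ outside }Z_1 .$$

Null sets of strings may be ignored by (21).

By (19), $bM\le\lambda U_n/2$ on $T_n$ for large $n$. A string in $T_n$ with $Y_n>\lambda$ then either lies in $Z_1$ or satisfies $q'>\lambda U_n/(4\eta)$. For $n\ge2m+4r$, (22) gives $g_{n,\theta}(T_n\cap Z_1)\le CP_\theta(Z_1)$ for almost every $\theta$, and $\int_\Omega P_\theta(Z_1)\,d\theta\le CM(Z_1)\le C\eta$. Using (25), and (8) for $q'$, we obtain

$$\int_\Omega\limsup_ng_{n,\theta}(Y_n>\lambda)\,d\theta\le C\eta+16r\eta/\lambda .$$

As $\eta$ is arbitrary, the integrand vanishes almost everywhere. Taking $\lambda=1,\frac12,\frac13,\dots$ proves (12).

Finally, for $\lambda<1$,

$$E_{n,\theta}\ln Y_n\le E_{n,\theta}\ln^+Y_n+g_{n,\theta}(Y_n\le\lambda)\ln\lambda .$$

The first term is bounded by (25), and the second tends to $\ln\lambda$. Letting $\lambda\to0$ shows that $E_{n,\theta}\ln Y_n\to-\infty$ almost everywhere. By (24) and (2) this is (11). ∎

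### Appendix B.

Let $J$ be a set of $N$ consecutive integers, with $N$ large, and put $H=\lfloor N^{1/4}\rfloor$. We call integer random variables $z_n$, $n\in J$, *diffusive* under a distribution $P$ if, whenever $n$ and $n+H$ are in $J$,

$$P\Big(\max_{h\le H}|z_{n+h}-z_n-W_h|>2\Big)\le\frac1{\ln N} \tag{26}$$

for some random walk $W_h$, which may depend on $n$. Its steps are to be independent, identically distributed and centered, with variance at least $c$ and third absolute moment at most $C$.

**Lemma 2** *Let $M$ be a mixture of distributions under which the $z_n$ are diffusive, with common constants. Then there is a function $\xi:Z\to J$ for which the event*

$$\mathcal H=\{\xi(z_n)=n\text{ or }\xi(z_n+1)=n\text{ for some }n\in J\}$$

*has $M(\mathcal H)\le C/\ln N$.*

**Proof:** Identify $J$ with the integers modulo $N$, and choose $\xi$ at random, independently of the data. Let $\xi(0)$ be uniform. Let the increments $\xi(z+1)-\xi(z)$ be independent of it and of each other, each distributed as half the time a simple random walk needs to pass from $0$ to $2$, reduced modulo $N$. Then $\xi$ is stationary and each $\xi(z)$ is uniform.

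For $d\ge1$ the difference $\xi(z+d)-\xi(z)$ is independent of the values $\xi(y)$, $y\le z$. By the hitting time formula it is congruent to $h$ with probability at least

$$\pi_d(h)=\frac dh\binom{2h}{h+d}4^{-h}.$$

Stirling's formula gives

$$\pi_d(h)\ge c/h\qquad\text{if }h\ge16\text{ and }\tfrac12\sqrt h\le d\le4\sqrt h. \tag{27}$$

Put $\pi_d=0$ for $d\le0$.

First fix the numbers $z_n$, and call $n$ a *hit* if $\xi(z_n)=n$. Each $n$ is a hit with probability $1/N$, so the expected number of hits is $1$. Distinct hits have distinct $z_n$, and we call the hit with the smallest $z_n$ *leading*. Whether $n$ is leading depends only on $\xi(y)$, $y\le z_n$. Given that it is, the expected number of hits is at least

$$V_n=\sum_{h=1}^H\pi_{z_{n+h}-z_n}(h),$$

where we put $V_n=0$ if $n+H\notin J$. Hence $\sum_n\Pr(n\text{ is leading})\,V_n\le1$. For every $y>0$ it follows that

$$\Pr(\text{there is a hit})\le\frac1y+\frac{\#\{n:V_n<y\}}N. \tag{28}$$

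Now let the $z_n$ be diffusive under $P$, and let $n,n+H\in J$. Put $\chi(x)=(1-|x-2|)^+$ and

$$V'=\sum_{h=16}^H\frac1h\,\chi\Big(\frac{W_h}{\sqrt h}\Big).$$

Outside the event in (26), (27) gives $V_n\ge cV'$. By the Berry-Esseen theorem $E\chi(W_h/\sqrt h)\ge c$ for all $h$ larger than a constant, so $EV'\ge c\ln N$.

We bound the variance as in the almost sure central limit theorem, [8]. For $h\le h'$ the variable $\chi((W_{h'}-W_h)/\sqrt{h'})$ is independent of $W_h$, and it differs from $\chi(W_{h'}/\sqrt{h'})$ by at most $|W_h|/\sqrt{h'}$. Therefore

$$\operatorname{Var}V'\le C\sum_{h\le h'\le H}\frac1{hh'}\sqrt{\frac h{h'}}\le C\ln N .$$

By Chebyshev's inequality and (26), $P(V_n<y)\le C/\ln N$ when $y$ is a small constant times $\ln N$.

Averaging (28) under $P$, and then over the mixture, bounds the probability of a hit by $C/\ln N+H/N$. By stationarity the same bound holds with $z_n+1$ in place of $z_n$. So the mean of $M(\mathcal H)$ over $\xi$ is at most $C/\ln N$, and some $\xi$ does at least as well as the mean. ∎

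Proof of Theorem 4. Take $J=\{N,\dots,2N-1\}$ and $z_n=\lfloor N\hat\theta_{n,1}\rfloor$, where the index $1$ denotes the first coordinate. We check that these variables are diffusive under $P_\theta$ for $\theta\in\Omega_2$.

With probability $1-\delta_N$, all the events $F_j(\theta)$, $j\in J$, hold and $\Lambda_{n+H}-\Lambda_n\le LH$. By (16) all the estimates then lie within $CN^{-1/3}$ of $\theta$. In that ball $\nabla^2\ell_n=-n(I(\theta)+O(N^{-1/3}))$. For $h\le H$, the equation $S_{n+h}(\hat\theta_{n+h})-S_n(\hat\theta_n)=0$ becomes

$$n\big(I(\theta)+O(N^{-1/3})\big)(\hat\theta_{n+h}-\hat\theta_n)=S_{n+h}(\theta)-S_n(\theta)+O(HN^{-1/3}).$$

Since $|S_{n+h}(\theta)-S_n(\theta)|\le LH$, this gives

$$N(\hat\theta_{n+h}-\hat\theta_n)=\frac NnI(\theta)^{-1}\big(S_{n+h}(\theta)-S_n(\theta)\big)+O(N^{-1/12}).$$

The first coordinate of the main term is a walk $W_h$ as required in (26).

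Apply Lemma 2 to the mixture $M$ of Appendix A, and define a process by

$$dq_N=\frac{1+1_{\mathcal H}\ln N}{1+M(\mathcal H)\ln N}\,dM .$$

The denominator is at most $C$, so $q_N\ge cM$. Given $\theta\in\Omega$, let $n=\xi(\lfloor N\theta_1\rfloor)$. For every $x^n\in X_{n,\theta}$ the number $\lfloor N\theta_1\rfloor$ is $z_n$ or $z_n+1$. Hence all continuations of $x^n$ lie in $\mathcal H$, and

$$q_N(x^n)\ge cM(x^n)\ln N\qquad\text{on }X_{n,\theta}. \tag{29}$$

By (18) and (21), $E_{n,\theta}\Lambda_n/n\le L+1$ outside a set of $\theta$ of volume $\delta_n$. Outside that set (19) gives $G_n(M,\theta)\ge-C$. For exponential families this holds without exception, by the remark after (19). Taking the union of the exceptional sets over $n\in J$ and using (29) proves (13).

Next choose increasing $N_j$ such that $a_n\ge j$ for $n\ge N_j$, and put $q=\sum_{j\ge1}2^{-j}q_{N_j}$. By the Borel-Cantelli lemma, almost every $\theta$ satisfies $G_n(M,\theta)\ge-C$ for all large $n$. For such $\theta$, $q\ge cM$ gives $G_n(q,\theta)\ge-C$. Moreover, for each large $j$ there is an $n\in[N_j,2N_j)$ with

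$$G_n(q,\theta)\ge\ln\ln N_j-j\ln2-C\ge\ln\ln n-a_n .$$

This is (14). ∎

**The example in Section 4.** Let $v_n$ be the sum of the reciprocal variances of the first $n$ observations, so that $j<v_n\le j+1$ in block $j$. The estimate is the weighted mean, which is normal with variance $1/v_n$. Hence $\bar w_n$ is uniform and $C_n=\sqrt{v_n/2\pi}$. For $j\ge1$ the uniform mixture $M$ over $[-1,2]$ satisfies $M\ge c\hat f$ when $\hat\theta_n\in\Omega$.

Within block $j$, put $N=N_j$ and $e_i=(x_i-\theta)/\sqrt N$. Then

$$j\sqrt N(\hat\theta_{n+h}-\hat\theta_n)=\frac j{v_n+h/N}\Big(\sum_{i=n+1}^{n+h}e_i+\frac{h(\theta-\hat\theta_n)}{\sqrt N}\Big).$$

The largest difference, over $h\le H$, between this and $W_h=(j/v_n)\sum_{i=n+1}^{n+h}e_i$ has mean $O(N^{-1/4})$. So $z_n=\lfloor j\sqrt N\hat\theta_n\rfloor$ is diffusive, with constants independent of $j$, and (29) holds with $n=\xi(\lfloor j\sqrt N\theta\rfloor)$.

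Take the $N_j$ large with $\ln\ln N_j\ge2j$. At every $\theta$ the code $\sum_{j\ge1}2^{-j}q_{N_j}$ then gains at least $j-C$ at some length in block $j$. There $\ln C_n\le\frac12\ln(j+1)$, so the mean regret has lower limit $-\infty$.

### Appendix C.

Proof of Theorem 5. Replacing $\Omega$ by $\Omega_1$ changes $\ln C_n$, and hence the gain, by a bounded amount. So by (10) the points of $\Omega_1$ with $G_n\ge s\ln n$ for some $n\in[N,2N)$ form a set of volume $O(N^{-s}\ln N)$.

Take a maximal $3\sqrt k/N$-separated set of such points in $\Omega$. Since $G_n$ is constant on cubes of side $1/n$, these points lie in disjoint cubes of side at least $1/(2N)$, all contained in the set just considered. There are therefore $O(N^{k-s}\ln N)$ of them, and the balls of radius $3\sqrt k/N$ about them cover all such points of $\Omega$.

For any $j_0$, the balls belonging to $N=2^j$, $j\ge j_0$, cover $\mathcal E_s(q)$. For $d>k-s$ the sum of the $d$th powers of their radii tends to zero as $j_0\to\infty$. This proves the bound on the dimension.

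For the converse we turn a cover into a betting strategy, as in [10]. A set of zero $(k-s)$-dimensional measure is covered infinitely often by cubes $Q_i$ that meet $\Omega$ and have sides $1/n_i$, where the $n_i$ are large integers with $\sum n_i^{s-k}<\infty$. Choose positive $b_i\to\infty$ with $\sum b_in_i^{s-k}=1$.

Let $\mathcal H_i$ be the event that $\Sigma_{n_i}=\lfloor n_i\theta\rfloor$ for some $\theta\in Q_i\cap\Omega$. This allows at most $2^k$ values of $\Sigma_{n_i}$. For $\sigma/n\in\Omega_1$, (C2) and (20) give

$$M(\Sigma_n=\sigma)=\frac{P_{\sigma/n}(\Sigma_n=\sigma)}{|\Omega_2|}\int_{\Omega_2}e^{-nD(\sigma/n\|\theta)}\,d\theta\le Cn^{-k},$$

so $M(\mathcal H_i)\le Cn_i^{-k}$. By the remark after (19), the sequential code

$$q=\sum_ib_in_i^{s-k}M(\cdot\mid\mathcal H_i)$$

has $G_{n_i}(q,\theta)\ge s\ln n_i+\ln b_i-C$ for all $\theta\in Q_i\cap\Omega$. Since $n_i\to\infty$ and $b_i\to\infty$, the converse follows. ∎
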